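\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal $k$-Bit Delay Decodable Codes with\\ $2^{o(2^k)}$ Code Tables for Every Fixed Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code-tuple compresses a source by switching among finitely many code tables, and it can outperform Huffman codes if the decoder may look $k$ bits ahead. Hashimoto and Iwata showed that the least average codeword length for delay $k$ is attained with at most $2^{(0.428\ldots+o(1))2^k}$ code tables, counted up to symmetry. We lower the order of this exponent when the source is fixed and $k$ grows. For every i.i.d.\ source on a finite alphabet, there is an exactly optimal code-tuple with $2^{o(2^k)}$ code tables, even if symmetric tables are counted separately. For almost every source on a given alphabet, the exponent $o(2^k)$ can be replaced by $2^{(39/40+o(1))k}$. In both bounds the $o(\cdot)$ terms depend on the source.
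\end{abstract}

\section{Introduction}

Huffman codes \cite{Huffman} use one code table and can be decoded without delay. The $k$-bit delay decodable code-tuples of Hashimoto and Iwata \cite{HI1,HI2} relax both features. The encoder may change its table after each symbol, and the decoder may read $k$ bits beyond a codeword before it names the symbol.

It is natural to ask how many tables an optimal code-tuple needs. One table is enough for $k=1$ \cite{HI1}, and two are enough for $k=2$ \cite{HI3}. For general $k$, the bound $2^{(2^k)}$ was proved in \cite{HI2}. Hashimoto and Iwata \cite{HI4} then introduced reduced code-tuples, which store one table for each class of symmetric tables. They proved that $a_k$ stored tables suffice, where $a_0=2$ and $a_k=a_{k-1}(a_{k-1}+1)/2$. Since
\[
\log_2 a_k=(0.428\ldots+o(1))\,2^k,
\]
the use of symmetry saves a constant factor in the exponent.

In this paper, we show that for each fixed source the constant $0.428\ldots$ can be replaced by any positive number once $k$ is large. Neither the delay nor the average codeword length is relaxed.

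\subsection{Contributions and Organization}

Let $N_k(\mu)$ be the least number of code tables in a $k$-bit delay optimal code-tuple for an i.i.d.\ source $\mu$ on a finite alphabet. We prove the following as $k\to\infty$.
\begin{itemize}
\item Every fixed $\mu$ satisfies $\log_2N_k(\mu)=o(2^k)$, that is, $N_k(\mu)=a_k^{o(1)}$ (Theorem \ref{thm:all}).
\item If $\mu$ satisfies a Diophantine condition, then $\log_2N_k(\mu)=O(k^62^{(1-\delta)k})$ with an explicit $\delta>0$. For Lebesgue-almost every $\mu$, this gives $\log_2N_k(\mu)\le2^{(39/40+o(1))k}$ (Theorem \ref{thm:ae}).
\end{itemize}
Both results count the tables of an ordinary code-tuple, so the coder does not need the auxiliary permutation that a reduced code-tuple carries. Unlike the bound $a_k$, they are not uniform in $\mu$, and we claim no improvement for small $k$.

Section \ref{sec:pre} recalls the definitions. Section \ref{sec:main} states the theorems and derives them from five lemmas, and Section \ref{sec:con} concludes. The lemmas are proved in the appendix, which ends with a list of notation.

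\subsection{Related Work}

Code-tuples generalize the AIFV codes of Yamamoto, Tsuchihashi, and Honda \cite{YTH}. Sugiura et al.\ \cite{SKM,SNYKM} developed the closely related $N$-bit-delay AIFV codes, from which we take the word \emph{mode}. The bound $(2^{(2^{k-1})}-1)^2$ appears in \cite{SNYKM}. The closest results to ours are those of \cite{HI2,HI4}, which merge whole tables that play the same role. We apply their merging idea to parts of several consecutive tables.

Relative costs of tables are used in \cite{HI2} and in the construction algorithms of \cite{FIY,DGZ,SNYKM}. Lemma \ref{lem:opt} is the usual average-cost optimality equation \cite{Puterman} for our problem. Shayevitz, Meron, Feder, and Zamir \cite{SMFZ} represent encoders by nested unions of intervals, express redundancy as a divergence, and bound it from below for almost all sources, with delay measured in source symbols. We use the same representation. We also use finite-precision arithmetic coding \cite{Rissanen}, the link between precision and redundancy \cite{Reznik}, and the idea behind Khodak's code of waiting for a word whose log-probability has a suitable fractional part \cite{BDS}.

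\section{Preliminaries}\label{sec:pre}

Logarithms have base $2$, and $\#X$ is the cardinality of $X$. The empty word is $\lambda$, the length of a word $x$ is $|x|$, and $x\preceq y$ means that $x$ is a prefix of $y$.

The source alphabet $\cS$ has $m\ge2$ symbols. The source is i.i.d.\ with a distribution $\mu$ that is positive on $\cS$ and has entropy $H$. Its largest and smallest probabilities are $p$ and $\pmin$. We extend $\mu$ to words by multiplication and to sets of words by summation. The source is \emph{dyadic} if every $\log\mu(s)$ is an integer.

Let $\cC=\{0,1\}$, and let $\Omega$ be the set of infinite binary sequences, ordered lexicographically. For a binary word $w$ and $U\subseteq\Omega$, put $wU=\{wu:u\in U\}$. The set $[w]=w\Omega$ is a \emph{cylinder of length} $|w|$, and $[w0]$ and $[w1]$ are its \emph{halves}. A \emph{$j$-set} is a non-empty union of cylinders of length $j$. We write $|U|$ for the uniform measure of $U\subseteq\Omega$, so that $|[w]|=2^{-|w|}$.

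The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mu$, and on the parameter $\omega$ where it appears. We assume throughout that $k$ exceeds such a constant.

\subsection{Code-Tuples}

\begin{definition}[\cite{HI1,HI2}]
A \emph{code-tuple} $F$ consists of a finite non-empty index set $\mathcal I$ and, for each $i\in\mathcal I$, a code table $f_i\colon\cS\to\cC^*$ and a mapping $\tau_i\colon\cS\to\mathcal I$. In state $i$, the encoder writes $f_i(s)$ for the symbol $s$ and moves to state $\tau_i(s)$.
\end{definition}

Let $f_i^*(x)$ and $\tau_i^*(x)$ be the output and the final state when $x\in\cS^*$ is encoded from state $i$. Let $\cP^k_{F,i}$ be the set of words in $\cC^k$ that are prefixes of some $f_i^*(x)$, and let $\cP^k_{F,i}\Omega$ be the union of their cylinders.

\subsection{$k$-Bit Delay Optimal Code-Tuples}

\begin{definition}[\cite{HI2}]
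A code-tuple $F$ is
\begin{enumerate}[(i)]
\item \emph{$k$-bit delay decodable} if, for each $i$, the sets $f_i(s)\cP^k_{F,\tau_i(s)}\Omega$, $s\in\cS$, are pairwise disjoint;
\item \emph{extendable} if every $f_i^*$ takes arbitrarily long values;
\item \emph{regular} if the Markov chain of its states has a unique stationary distribution $(\pi_i)$.
\end{enumerate}
A regular $F$ has \emph{average codeword length} $L(F)=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$.
\end{definition}

Conditions (i) and (ii) restate \cite[Definitions 4 and 5]{HI4} by means of \cite[Lemmas 2 and 3]{HI4}. Let $L_k$ be the infimum of $L(F)$ over all code-tuples satisfying (i)--(iii). Such a code-tuple is \emph{$k$-bit delay optimal} if $L(F)=L_k$. One exists by Lemma \ref{lem:opt} below, and $N_k(\mu)$ is the least value of $\#\mathcal I$ among them.

\section{Main Results}\label{sec:main}

We begin with the idea. A code assigns to each source word the set of binary sequences that may represent it. After its common prefix is removed, this set is described by $2^k$ bits, which explains the exponent in \cite{HI2,HI4}.

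Follow an optimal code from one table until it has written a word $v$ of $g$ bits. What happens inside $[v]$ is then a separate optimization problem. Its data are the available part of $[v]$, which takes only $2^{k-g}$ bits to describe, and the source words whose sets meet both $[v]$ and its complement. Problems with equal data can be given equal solutions. Hence few tables suffice if few source words cross the boundary of $[v]$.

If many words cross it, then most of them own only a few cylinders of the finest permitted length. Their probabilities are then rounded coarsely, and this costs a noticeable amount. The difficulty is that an optimal code might pay this cost to reach unusually good tables. We exclude this by showing that all tables with enough room have almost the same relative cost, once their size is taken into account.

Subsection \ref{ss:thm} states the theorems. Subsections \ref{ss:adm}--\ref{ss:count} develop the steps above, and Subsection \ref{ss:proof} combines them.

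\subsection{Upper Bounds on the Number of Code Tables}\label{ss:thm}

\begin{theorem}\label{thm:all}
For every fixed source $\mu$, we have $\lim_{k\to\infty}2^{-k}\log N_k(\mu)=0$.
\end{theorem}

\begin{definition}
Let $\omega\ge1$. A real number $\xi$ is \emph{$\omega$-Diophantine} if $\inf_{n\ge1}n^\omega\dist(n\xi,\Z)>0$. The source is \emph{$\omega$-Diophantine} if $\mu(\cT)$ is $\omega$-Diophantine for every $\emptyset\ne\cT\subsetneq\cS$, and $\log(\mu(s_1)/\mu(s_2))$ is $\omega$-Diophantine for some $s_1,s_2\in\cS$.
\end{definition}

\begin{theorem}\label{thm:ae}
If $\mu$ is $\omega$-Diophantine, then for all sufficiently large $k$,
\[
\log N_k(\mu)\le Ck^6\,2^{(1-\delta)k},\qquad\text{where}\quad\delta=\frac1{2(3\omega+1)(2\omega+3)}.
\]
Consequently, Lebesgue-almost every distribution $\mu$ on $\cS$ satisfies $\log N_k(\mu)\le2^{(39/40+o(1))k}$.
\end{theorem}

\subsection{Admissible Sets and the Optimality Equation}\label{ss:adm}

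For a non-empty finite union $U$ of cylinders, let $w(U)$ be the longest common prefix of its elements. The \emph{level} of $U$ is $\ell(U)=|w(U)|$.

\begin{definition}
The set $U$ is \emph{admissible} if it is an $(\ell(U)+k)$-set. Its \emph{cells} are the cylinders of length $\ell(U)+k$ that it contains. Their number is $n(U)$, and each has measure $\epsilon(U)=2^{-\ell(U)-k}$. A \emph{mode} is an admissible set of level $0$, and the \emph{mode of} $U$ is the mode $A$ with $U=w(U)A$. A \emph{split} of $U$ is a tuple $(U_s)_{s\in\cS}$ of pairwise disjoint admissible subsets of $U$.
\end{definition}

We often use the fact that \emph{a $(j+k)$-set contained in a cylinder of length $j$ is admissible}. In particular, every $k$-set is admissible, and so is every non-empty union of cells of an admissible set.

\begin{lemma}\label{lem:opt}
There is a real function $h$ on the admissible sets, with $h(wU)=|w|+h(U)$, for which the following statements hold.
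\begin{enumerate}[(i)]
\item For every admissible $U$, we have $h(U)+L_k=\min\sum_s\mu(s)h(U_s)$, where the minimum is over the splits of $U$. A split attaining it is called \emph{tight}.
\item The \emph{excess} $b(U)=h(U)+\log|U|$ depends only on the mode of $U$, has minimum $0$, and is at most $Ck$. The redundancy $\rho=L_k-H$ satisfies $0\le\rho\le Ck$.
\item Let $\cM$ be a non-empty set of modes. If every member of $\cM$ has a tight split whose parts have their modes in $\cM$, then $N_k(\mu)\le\#\cM$.
\end{enumerate}
\end{lemma}

See Appendix \ref{ap:opt} for the proof. If $U\subseteq U'$ are admissible, then $h(U')\le h(U)$ by (i).

A \emph{tree} is a finite non-empty set $X\subseteq\cS^*$ closed under taking prefixes. Put $\partial X=\{xs:x\in X,\ s\in\cS\}\setminus X$. A \emph{family on $X$} consists of admissible sets $U_x$, $x\in X\cup\partial X$, such that $(U_{xs})_s$ is a split of $U_x$ for each $x\in X$. Summing Lemma \ref{lem:opt} (i) with weights $\mu(x)$ gives
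\begin{equation}\label{eq:tree}
h(U_\lambda)+L_k\,\mu(X)\le\sum_{y\in\partial X}\mu(y)h(U_y),
\end{equation}
with equality if and only if all the splits are tight.

For each mode $A$, we fix sets $U^A_x$, $x\in\cS^*$, such that $U^A_\lambda=A$ and every $(U^A_{xs})_s$ is a tight split of $U^A_x$. We omit the superscript when $A$ is clear. For $g\ge1$, let
\[
X^A(g)=\{x\in\cS^*:\ell(U_x)<g\}.
\]
The sets $U_x$, $x\in X^A(g)$, are distinct $(k+g)$-sets, and any two are nested or disjoint. Such a collection of subsets of an $n$-element set has fewer than $2n$ members. Hence, for every $z\in\cS^*$,
\begin{equation}\label{eq:lam}
\#\{x\in X^A(g):x\succeq z\}\le2^{k+g+1}|U_z|.
\end{equation}
In particular, $X^A(g)$ is a tree with at most $2^{g+1}n(A)$ words.

Next, put
\[
Q(x)=\frac{|U_x|}{|A|},\qquad D_x=\sum_{s\in\cS}\mu(s)\log\frac{\mu(s)|U_x|}{|U_{xs}|}.
\]
Tightness reads $b(U_x)+\rho=\sum_s\mu(s)b(U_{xs})+D_x$. For positive numbers with $\sum_iP_i=1\ge\sum_iQ_i$, the inequality $\ln t\le t-1$ at $t=\sqrt{Q_i/P_i}$ gives
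\begin{equation}\label{eq:hel}
\sum_i\bigl(\sqrt{P_i}-\sqrt{Q_i}\bigr)^2\le\sum_iP_i\log\frac{P_i}{Q_i}.
\end{equation}
Thus $D_x\ge0$. For every tree $X$, the sum $\sum_{x\in X}\mu(x)D_x$ telescopes to $\sum_{y\in\partial X}\mu(y)\log(\mu(y)/Q(y))$. Therefore
\begin{equation}\label{eq:div}
\sum_{y\in\partial X}\bigl(\sqrt{\mu(y)}-\sqrt{Q(y)}\bigr)^2\le\sum_{x\in X}\mu(x)D_x
=b(A)+\rho\,\mu(X)-\sum_{y\in\partial X}\mu(y)b(U_y).
\end{equation}

\subsection{Reduction to Crossing Words}

For a mode $A$ and $v\in\cC^g$, the set of words \emph{crossing} $[v]$ is
\[
X^A_v=\{x\in X^A(g):U_x\cap[v]\ne\emptyset\}.
\]
The next lemma, proved in Appendix \ref{ap:red}, turns a bound on these sets into a bound on the number of tables.

\begin{lemma}\label{lem:red}
Let $1\le J\le G\le k$ be integers and let $M\ge1$. Suppose that every mode $A$ has an integer $g(A)\in[J,G]$ such that $\#X^A_v\le M$ for all $v\in\cC^{g(A)}$. Then
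\[
\log N_k(\mu)\le2^{k-J}+M(2m+\log G)+Ck.
\]
\end{lemma}

\subsection{The Number of Crossing Words}\label{ss:count}

\begin{definition}
Let $0<\eta\le1/2$ and $\Lambda\ge1$. We call $(\eta,\Lambda)$ a \emph{hitting pair} if, for every real $u$, there is an integer $T\ge1$ with
\[
\mu\bigl(\{x\in\cS^T:\log\mu(x)\in[u,u+\eta]+\Z\}\bigr)\ge T/\Lambda.
\]
\end{definition}

\begin{lemma}\label{lem:hit}
Let $0<\eta\le1/2$.
\begin{enumerate}[(i)]
\item If $\mu$ is not dyadic, then some $\log\mu(s)$ is irrational, and $(\eta,\Lambda)$ is a hitting pair for some $\Lambda$.
\item If $\mu$ is $\omega$-Diophantine, then $(\eta,C\eta^{-3\omega})$ is a hitting pair.
\end{enumerate}
\end{lemma}

The following lemma is the main estimate. By (\ref{eq:div}), it says that an optimal code divides a large mode almost in proportion to the probabilities.

\begin{lemma}\label{lem:bias}
Let $(\eta,\Lambda)$ be a hitting pair with $\eta\ge2^{-k/2}$. Then every mode $A$ with $n(A)\ge2^{k/2}$ satisfies
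\[
\beta(A):=\sum_{x\in X^A(k)}\mu(x)D_x\le C\bigl(\eta+k^5\Lambda2^{-k/2}\bigr).
\]
\end{lemma}

Now fix a mode $A$, integers $1\le J\le g\le k$, and $0<\kappa\le1$. A word $x$ is \emph{balanced} if $|\log(Q(x)/\mu(x))|\le\kappa$. It is \emph{critical} if it is balanced, $g-J\le\ell(U_x)<g$, and $n(U_x)\le2^J$. A critical word satisfies
\begin{equation}\label{eq:crit}
\mu(x)\ge|U_x|/2\ge n(U_x)\,2^{-k-g-1}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $\Sigma$ be the number of critical words. For every $v\in\cC^g$,
\[
\#X^A_v\le\Sigma+C2^k\Bigl(2^g\beta(A)\kappa^{-2}+J2^{-J}+\sum_{J<i\le g}2^{-i/2}\Bigr).
\]
\end{lemma}

Lemmas \ref{lem:hit}--\ref{lem:count} are proved in Appendices \ref{ap:hit}--\ref{ap:count}.

\subsection{Proofs of the Theorems}\label{ss:proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
If $\mu$ is dyadic, a Huffman code has average length $H$, and $N_k(\mu)=1$ because $\rho\ge0$. Assume that $\mu$ is not dyadic, and fix $J\ge1$. Below, $C$ does not depend on $J$, but $k$ is large in terms of $J$. Put $G=J(2^J+1)$.

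We first find $\kappa=\kappa(\mu,J)$ such that every mode $A$ with $n(A)\ge2^{k/2}$ has some $g\in[J,G]$ with $\Sigma\le2^{k-J}$. If a balanced word $x$ has $\ell(U_x)=j$ and $n(U_x)=n$, then $Q(x)=n2^{-j}/n(A)$. Hence
\begin{equation}\label{eq:res}
\bigl|-\log\mu(x)-(\log n(A)+j-\log n)\bigr|\le\kappa.
\end{equation}
There are two cases.
\begin{itemize}
\item Suppose that all $\log\mu(s)$ lie in $\alpha\Z$ for some $\alpha>0$. Then $\alpha$ is irrational by Lemma \ref{lem:hit} (i). Choose $\kappa$ with $2\kappa<\dist(i,\alpha\Z)$ for $i=1,\dots,G$. For each $n\le2^J$, inequality (\ref{eq:res}) can then hold for at most one $j\in\{0,\dots,G-1\}$. So one of the $2^J+1$ values $g=J,2J,\dots,G$ gives $\Sigma=0$.
\item Otherwise, take $g=J$ and let $R(u)=\mu(\{x\in\cS^*:|-\log\mu(x)-u|\le\kappa\})$. This is the expected number of visits to $[u-\kappa,u+\kappa]$ of a random walk whose steps are positive and non-arithmetic with mean $H$. Blackwell's renewal theorem \cite[Sec.~XI.1]{Feller} states that $R(u)\to2\kappa/H$ as $u\to\infty$. The centers in (\ref{eq:res}) are at least $k/2-J$, and there are $J2^J$ pairs $(j,n)$. So (\ref{eq:crit}) gives $\Sigma\le2^{k+J+1}J2^J\cdot3\kappa/H$ for large $k$. This is at most $2^{k-J}$ if $\kappa$ is small enough.
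\end{itemize}

Choose $\eta$ small in terms of $J$ and $\kappa$, and take $\Lambda$ from Lemma \ref{lem:hit} (i). For large $k$, Lemma \ref{lem:bias} gives $2^G\beta(A)\kappa^{-2}\le2^{-J}$ for all these modes. Lemma \ref{lem:count} then gives $\#X_v^A\le C2^{k-J/2}$.

If $n(A)<2^{k/2}$, take $g=J$. Then $\#X_v^A\le2^{J+1+k/2}$ by (\ref{eq:lam}), so the same bound holds. Since $\log G\le CJ$, Lemma \ref{lem:red} yields
\[
\limsup_{k\to\infty}2^{-k}\log N_k(\mu)\le CJ2^{-J/2}.
\]
Letting $J\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
We first show that, for every mode and every word $x$,
\begin{equation}\label{eq:round}
D_x\ge c\,n^{-2\omega-2},\qquad\text{where }n=n(U_x).
\end{equation}
Put $q_s=|U_{xs}|/|U_x|$. By (\ref{eq:hel}), we have $|q_s-\mu(s)|\le2\sqrt{D_x}$. If some $U_{xs}$ has the same level as $U_x$, then $nq_s$ is an integer. So $cn^{-\omega}\le\dist(n\mu(s),\Z)\le2n\sqrt{D_x}$, as required.

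Otherwise, each $U_{xs}$ lies in one half of $[w(U_x)]$. Let $\cT$ be the set of $s$ for which it lies in the left half. Let $n_0$ be the number of cells of $U_x$ in that half, so $1\le n_0\le n-1$. Then $\sum_{s\in\cT}q_s\le n_0/n$ and $\sum_{s\notin\cT}q_s\le1-n_0/n$. These imply $|n\mu(\cT)-n_0|\le2mn\sqrt{D_x}$. The left side is at least $1$ if $\cT$ is $\emptyset$ or $\cS$, and at least $cn^{-\omega}$ otherwise. This proves (\ref{eq:round}).

Now take $J=g=G=\lfloor\delta k\rfloor$, $\kappa=1$, and $\eta=2^{-(2\omega+3)\delta k}$. Then $\eta^{-3\omega}2^{-k/2}=\eta$. If $n(A)\ge2^{k/2}$, Lemmas \ref{lem:hit} (ii) and \ref{lem:bias} give $\beta(A)\le Ck^5\eta$. By (\ref{eq:crit}) and (\ref{eq:round}), each critical word contributes at least $c2^{-k-(2\omega+2)J}$ to $\beta(A)$. Hence $\Sigma\le Ck^52^{(1-\delta)k}$, and Lemma \ref{lem:count} gives
\[
\#X^A_v\le Ck^52^{(1-\delta)k}.
\]
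For $n(A)<2^{k/2}$, this follows from (\ref{eq:lam}). Lemma \ref{lem:red} now proves the first assertion.

By the Borel--Cantelli lemma, almost every real number is $\omega$-Diophantine for all $\omega>1$. The maps $\mu\mapsto\mu(\cT)$ for $\emptyset\ne\cT\subsetneq\cS$, and $\mu\mapsto\log(\mu(s_1)/\mu(s_2))$ for $s_1\ne s_2$, are smooth and have no critical points on the open simplex. So their preimages of null sets are null. Thus almost every source is $\omega$-Diophantine for all $\omega>1$. Finally, $\delta\to1/40$ as $\omega\to1$.
\end{proof}

\section{Conclusion}\label{sec:con}

For every fixed source, we showed that $2^{o(2^k)}$ code tables suffice to attain the optimal average codeword length with delay $k$. For almost every source, we reduced the exponent by a factor exponential in $k$.

The bound of Theorem \ref{thm:ae} is still doubly exponential. We have not tried to optimize the constant $39/40$, and we do not know whether $2^{O(k)}$ tables suffice for each fixed source. Also, the modes that our code uses depend on $\mu$. The theorems bound the size of an optimal code, but they do not provide a short list of candidate modes in advance.

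\appendix

\subsection{Proof of Lemma \ref{lem:opt}}\label{ap:opt}

For $0<\gamma<1$, consider the following equation for a function $u$ on the finite set of modes:
\[
u(A)=\min\sum_s\mu(s)\bigl(\ell(U_s)+\gamma\,u(\text{mode of }U_s)\bigr).
\]
The minimum is over the splits of $A$. It is attained, because only finitely many splits have all levels below a given bound. The right side is a contraction in the maximum norm, so there is a solution $u_\gamma$. Let $u_\gamma^*$ be its minimum value, and put $K=k+\lceil\log m\rceil$.

A cell of $A$ contains $m$ disjoint cylinders of length $K$, and we may place a copy of a minimizing mode in each. Hence $\gamma u_\gamma^*\le u_\gamma\le K+\gamma u_\gamma^*$. It follows that $(1-\gamma)u_\gamma^*$ and $u_\gamma-u_\gamma^*$ lie in $[0,K]$. Also, minimizing splits satisfy $\sum_s\mu(s)\ell(U_s)\le K$, so they range over a finite set.

Let $\gamma\to1$ along a sequence on which the minimizing splits are constant, $(1-\gamma)u_\gamma^*\to L$, and $u_\gamma-u_\gamma^*\to h$. Extend $h$ by $h(wA)=|w|+h(A)$. Then (i) holds with $L$ in place of $L_k$. Add a constant to $h$ so that $\min b=0$. Since $-k\le\log|A|\le0$ for modes, we have $b\le K+k$. A tight split of a mode with $b=0$ gives $L-H=\sum_s\mu(s)b(U_s)+D_\lambda\ge0$, and $L\le K$. It remains to prove $L=L_k$ and (iii).

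Let $F$ be regular, extendable, and $k$-bit delay decodable. Each $V_i=\cP^k_{F,i}\Omega$ is a $k$-set, and $(f_i(s)V_{\tau_i(s)})_s$ is a split of $V_i$. Hence
\[
h(V_i)+L\le\sum_s\mu(s)\bigl(|f_i(s)|+h(V_{\tau_i(s)})\bigr).
\]
Averaging over the stationary distribution gives $L\le L(F)$. Thus $L\le L_k$.

Conversely, let $\cM$ be as in (iii), for instance the set of all modes. Write the tight split of $A\in\cM$ as $(f_A(s)\tau_A(s))_s$, where $f_A(s)$ is a word and $\tau_A(s)\in\cM$. Restrict to a minimal non-empty subset of $\cM$ closed under the transitions. This gives a code-tuple $F$ with an irreducible Markov chain, so $F$ is regular. Averaging the equalities gives $L(F)=L$.

For each $t$, the $m^t$ sets $f_A^*(x)\tau_A^*(x)$, $x\in\cS^t$, are disjoint subsets of $A$. Each has measure at least $2^{-k-|f_A^*(x)|}$. So the lengths $|f_A^*(x)|$ are unbounded, and $F$ is extendable. The cylinder of any word in $\cP^k_{F,A}$ contains one of these sets, so it meets the $k$-set $A$ and lies in $A$. Thus $\cP^k_{F,A}\Omega\subseteq A$ for every $A$, and the disjointness of the splits shows that $F$ is $k$-bit delay decodable. Hence $L=L_k$, and (iii) follows.\qed

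\subsection{Proof of Lemma \ref{lem:red}}\label{ap:red}

Let $g=g(A)$ and $v\in\cC^g$, and put $Y^A_v=\{y\in\partial X^A(g):U^A_y\subseteq[v]\}$. These sets partition $\partial X^A(g)$ as $v$ varies. The \emph{signature} of $(A,v)$ consists of
\[
v,\qquad A\cap[v],\qquad X^A_v,\qquad Y^A_v,\qquad\bigl(\ell(U^A_x)\bigr)_{x\in X^A_v}.
\]
There are fewer than $2^{k+1}$ choices for $v$, and then at most $2^{(2^{k-J})}$ for $A\cap[v]$. The set $X^A_v$ is empty or a tree, and $Y^A_v\subseteq\partial X^A_v$. List the words $x\in X^A_v$ in depth-first order. For each, record its level and, for each $s$, whether $xs$ belongs to $X^A_v$, to $Y^A_v$, or to neither. This determines the last three entries, so they have at most $2(3^mG)^M$ values. Hence the number $S$ of signatures satisfies
\begin{equation}\label{eq:sig}
\log S\le2^{k-J}+M(2m+\log G)+k+2.
\end{equation}

We next show that parts with equal signatures can be exchanged. Fix $A$, and write $X=X^A(g)$, $X_v=X_v^A$, and $Y_v=Y_v^A$. For each $v\in\cC^g$, choose any mode $A_v$ such that $(A_v,v)$ has the signature of $(A,v)$. For $x\in X\cup\partial X$, define
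\begin{equation}\label{eq:glue}
\tilde U_x=\bigcup_{v:\ x\in X_v\cup Y_v}\bigl(U^{A_v}_x\cap[v]\bigr).
\end{equation}
These sets form a family on $X$ with $\tilde U_\lambda=A$, for the following reasons.
\begin{itemize}
\item For $y\in Y_v$, the set $\tilde U_y=U_y^{A_v}$ is admissible.
\item Let $x\in X$ and $j=\ell(U^A_x)$. Every $v$ in (\ref{eq:glue}) extends $w(U^A_x)$, and $U_x^{A_v}$ has level $j$ and meets $[v]$. As $g\le k$, the set $\tilde U_x$ is a $(j+k)$-set in $[w(U_x^A)]$. So it is admissible.
\item Inside each $[v]$, the required inclusions and disjointness are inherited from the sets $U_x^{A_v}$.
\item We have $\tilde U_\lambda=A$ because $A_v\cap[v]=A\cap[v]$.
\end{itemize}

Put $\Phi(A,v)=\sum_{y\in Y^A_v}\mu(y)h(U^A_y)$. Then
\[
\sum_v\Phi(A,v)\overset{\mathrm{(A)}}{=}h(A)+L_k\,\mu(X)\overset{\mathrm{(B)}}{\le}\sum_v\Phi(A_v,v),
\]
where (A) holds because the original splits are tight, and (B) is (\ref{eq:tree}) for the new family. Suppose that $(A,v)$ and $(A',v)$ have the same signature. Taking $A_v=A'$, and $A_{v'}=A$ for $v'\ne v$, gives $\Phi(A,v)\le\Phi(A',v)$. By symmetry, $\Phi$ depends only on the signature. So (B) is always an equality, and every split in (\ref{eq:glue}) is tight.

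Choose one representative pair $(A',v)$ for each signature. Let $\cM_0$ be the set of modes of the sets $U_y^{A'}$, $y\in Y_v^{A'}$, over all representatives. For each $A\in\cM_0$, form the family (\ref{eq:glue}) from the representatives. Let $\cM$ be the set of modes of the resulting sets $\tilde U_x$, $x\in X^A(g(A))$.

Then $\cM_0\subseteq\cM$, and the sets $\tilde U_y$ with $y\in\partial X^A(g(A))$ have their modes in $\cM_0$. So $\cM$ satisfies the hypothesis of Lemma \ref{lem:opt} (iii). By (\ref{eq:lam}), we have $\#\cM_0\le m2^{2k+1}S$ and $\#\cM\le2^{2k+1}\#\cM_0$. Together with (\ref{eq:sig}), this proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:hit}}\label{ap:hit}

(Proof of (i)) Suppose that all $\log\mu(s)$ are rational with a common denominator $q$. Each $\mu(s)$ is then a positive rational multiple of one of $1,2^{1/q},\dots,2^{(q-1)/q}$. These numbers are linearly independent over the rationals, because $t^q-2$ is irreducible. So $\sum_s\mu(s)=1$ forces $\mu$ to be dyadic.

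Hence, for a non-dyadic source, some $\xi=\log\mu(s)$ is irrational. For some $T_0$, the points $\xi,2\xi,\dots,T_0\xi$ meet every arc of length $\eta$ in $\mathbb R/\Z$. The words $s^T$ with $T\le T_0$ show that we may take $\Lambda=T_0\,\mu(s)^{-T_0}$.

(Proof of (ii)) Let $\xi=\log(\mu(s_1)/\mu(s_2))$ be $\omega$-Diophantine, and let $R=\lceil C_1\eta^{-\omega}\rceil$ with a large constant $C_1$. Dirichlet's theorem gives coprime integers $r,q$ with $1\le q\le R$ and $|q\xi-r|\le1/R$. Then $q\ge(cR)^{1/\omega}\ge3/\eta$. For $0\le i<q$, the point $i\xi$ is within $1/q$ of $ir/q$. So any $R$ consecutive multiples of $\xi$ meet every closed arc of length $\eta$.

Let $T=\lceil C_2R^2\rceil$ with a large constant $C_2$. In a random word $x\in\cS^T$, condition on the positions and values of all symbols other than $s_1$ and $s_2$. With probability at least $1/2$, the number $T'$ of remaining positions is at least $\pmin T\ge R^2$. The number $i$ of occurrences of $s_1$ is then binomial, and $\log\mu(x)$ equals $i\xi$ plus a fixed number. By Stirling's formula, each integer within $\sqrt{T'}$ of the mean of $i$ has probability at least $c/\sqrt T$. Hence each arc of length $\eta$ has probability at least $c/\sqrt T$. We may take $\Lambda=CT^{3/2}\le C\eta^{-3\omega}$.\qed

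\subsection{Proof of Lemma \ref{lem:bias}}\label{ap:bias}

An \emph{interval} is an admissible set whose cells are consecutive. It is \emph{dense} if it has at least $\pmin2^k/4$ cells. Let $\bar b$ be the maximum of $b$ over the dense intervals. For admissible $V$, put
\[
E(V)=|V|\,\bigl(b(V)-\bar b\bigr),
\]
and put $E(\emptyset)=\epsilon(\emptyset)=0$. Our main task is to show that $\bar b$ is small. Lemmas \ref{lem:arith} and \ref{lem:plant} bound $E$ by explicit splits. Lemma \ref{lem:coarse} finds a set whose excess is essentially at most $(1-c)\bar b$, and Lemma \ref{lem:mix} shows that this set can be reached cheaply from a dense interval.

We start with a one-step estimate. Let $V$ be admissible. Let $V_s$, $s\in\cS$, be disjoint subsets of $V$, each admissible or empty, and put $\Delta=\sum_s\bigl||V_s|-\mu(s)|V|\bigr|$. Then
\begin{equation}\label{eq:step}
E(V)+\rho|V|\le\sum_sE(V_s)+Ck\Delta.
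\end{equation}
If $\Delta\ge\pmin|V|/2$, this follows from $|b-\bar b|\le Ck$ and $\rho\le Ck$. Otherwise $|V_s|\ge\mu(s)|V|/2$ for all $s$, and Lemma \ref{lem:opt} (i) gives
\[
E(V)+\rho|V|\le\sum_s\mu(s)|V|\Bigl(b(V_s)-\bar b+\log\frac{\mu(s)|V|}{|V_s|}\Bigr).
\]
The logarithmic terms total at most $C\Delta$. Replacing $\mu(s)|V|$ by $|V_s|$ in the other terms costs at most $Ck\Delta$. This proves (\ref{eq:step}).

The \emph{arithmetic subdivision} of a mode $V_\lambda$ is defined as follows. If $V_x\ne\emptyset$, list its cells from left to right, give the sets $V_{xs}$ successive runs of $\lfloor\mu(s)n(V_x)\rfloor$ cells, and discard the rest. If $V_x=\emptyset$, all $V_{xs}$ are empty. Each step has $\Delta\le m\epsilon(V_x)$. Also $|V_{xs}|\le\mu(s)|V_x|$, and a non-empty $V_{xs}$ has measure at least $\pmin|V_x|/2$.

Each $V_x$ is the intersection of $V_\lambda$ with an order-convex set. Two disjoint sets of this form cannot both meet both halves of a cylinder. So, for a given word $u$, the sets $V_x$ with $w(V_x)=u$ are nested. Their measures lie in $[2^{-|u|-k},2^{-|u|}]$ and shrink by a factor of at most $p$ at each step, so there are at most $Ck$ of them. Therefore, for every $j\ge0$,
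\begin{equation}\label{eq:cells}
\sum_{x:\ V_x\ne\emptyset,\ \ell(V_x)=j}\epsilon(V_x)\le Ck2^{-k}.
\end{equation}

\begin{lemma}\label{lem:arith}
Every admissible $V$ satisfies $E(V)\le Ck^3\epsilon(V)$. Moreover, $\rho\le Ck^32^{-k}$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $V$ is a mode. Run its arithmetic subdivision, and stop at empty sets and dense intervals. We claim that every set that is subdivided has level less than $2k$.

If $\ell(V_x)<k$, the non-empty sets $V_{xs}$ have level less than $2k$. If $\ell(V_x)\ge k$, then $V_x$ lies in one cell of $V$, so $V_x$ and the non-empty sets $V_{xs}$ are intervals. Suppose in this case that $\ell(V_{xs})>\ell(V_x)$. The interval $V_x$ meets both halves of $[w(V_{xs})]$ and also its complement, so it contains one of the halves. Then $|V_{xs}|\ge\pmin|V_x|/2\ge\pmin2^{-\ell(V_{xs})}/4$, and $V_{xs}$ is dense. The claim follows by induction.

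The process is therefore finite, and $E\le0$ wherever it stops. Summing (\ref{eq:step}) and using (\ref{eq:cells}) for $j<2k$ gives $E(V)\le Ck^32^{-k}$.

Now let $I$ be a dense interval of level $0$ with $b(I)=\bar b$. One arithmetic step, (\ref{eq:step}), and the first assertion give $\rho|I|\le Ck^32^{-k}$. Since $|I|\ge\pmin/4$, the second assertion follows.
\end{proof}

\begin{lemma}\label{lem:plant}
Let $W$ be a non-empty union of cells of an admissible set $V$. Let $r\ge0$ be an integer with $\nu:=p^r|V|\ge|W|$. Then
\begin{enumerate}[(i)]
\item $E(V)\le\nu\bigl(b(W)-\bar b+\log(\nu/|W|)\bigr)+Ck^4\epsilon(V)$;
\item if $\nu-|W|<\epsilon(V)$, then $E(V)\le E(W)+Ck^4\epsilon(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p^rn(V)\ge1$, we have $r\le Ck$. Choose sets $V=W_0\supseteq W_1\supseteq\dots\supseteq W_r\supseteq W$, where $W_t$ consists of $\lfloor p^tn(V)\rfloor$ cells of $V$. Subdivide $W_t$ by giving $W_{t+1}$ to a symbol of probability $p$. Share the remaining cells among the other symbols in proportion to $\mu$, rounding down. Each step has $\Delta\le C\epsilon(V)$. By (\ref{eq:step}) and Lemma \ref{lem:arith},
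\[
E(V)\le E(W_r)+Ck^4\epsilon(V).
\]
In case (ii), we have $W_r=W$. For (i), the inequality $h(W_r)\le h(W)$ gives $b(W_r)\le b(W)+\log(\nu/|W|)$. The bracket in (i) has absolute value at most $Ck$, and $0\le\nu-|W_r|<\epsilon(V)$. So (i) follows.
\end{proof}

The cells of a mode with excess $0$ may be too fine to be placed inside a given interval. The next lemma provides a coarser substitute. Fix the constant
\[
d=3+\lceil\log(1/p)\rceil,
\]
and call a cylinder of length $k-d$ a \emph{block}.

\begin{lemma}\label{lem:coarse}
There is a union $B$ of blocks with $|B|\ge c2^{-k/2}$ and $b(B)\le(1-c)\bar b+Ck^42^{-k/2}$.
\end{lemma}

\begin{proof}
Among the modes with excess $0$, let $A$ have the most cells. Write $U_x=U^A_x$.

We first show that $n(A)>2^{k/2}$. Suppose not. Let $A_0,A_1\subseteq\cC^{k-1}$ list the cells of $A$ in $[0]$ and $[1]$, with their first bits removed. As $\#A_0\cdot\#A_1\le2^{k-2}$, some $z\in\cC^{k-1}$ is not the bitwise sum of a word of $A_0$ and a word of $A_1$. Let $\phi$ fix $A\cap[0]$, and on $A\cap[1]$ let it add $1z$ to the first $k$ bits modulo $2$. Then $\phi$ is injective on $A$ and preserves measure and the admissibility of subsets. It preserves the level and the mode of every subset of level at least $k$. So the sets $\phi(U_x)$ form a family on $X^A(k)$, and (\ref{eq:tree}) gives $h(\phi(A))\le h(A)$. Hence $b(\phi(A))=0$. But $\phi(A)\subseteq[0]$ has at least $2n(A)$ cells, a contradiction.

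Put $\sigma=p2^{-d}$. Choose constant positive integers $g_0$ and $t_0$ with $2^{-g_0}\le\sigma/4$ and $2p^{t_0}/\sigma\le2^{-g_0}$. Apply (\ref{eq:div}) to the trees $\{x:|x|<t\}$ for $t\le t_0$. Since $b(A)=0$, all $x$ with $|x|\le t_0$ satisfy
\begin{equation}\label{eq:lucky}
b(U_x)\le C\rho,\qquad|Q(x)-\mu(x)|\le C\sqrt\rho.
\end{equation}
By Lemma \ref{lem:arith}, we therefore have $\mu(x)/2\le Q(x)\le2\mu(x)$ for these $x$.

\emph{Case 1: some $U_x$ with $|x|\le t_0$ has at most $\sigma2^k$ cells.}
Let $W$ be its mode. Then $b(W)\le C\rho$ and $c2^{-k/2}\le|U_x|\le|W|\le\sigma$. Choose $r$ with $\sigma<p^r\le2^{-d}$. The set $W$ meets at most $|W|2^k\le|W|p^{-r}2^{k-d}$ blocks, and $|W|p^{-r}\le1$. So there is a union $B\supseteq W$ of exactly $\lceil|W|p^{-r}2^{k-d}\rceil$ blocks. It has level $0$, and $0\le p^r|B|-|W|<2^{-k}$. Lemma \ref{lem:plant} (ii) gives
\[
E(B)\le|W|(C\rho-\bar b)+Ck^42^{-k}.
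\]
Since $|W|\le|B|\le C|W|$, dividing by $|B|$ proves the assertion.

\emph{Case 2: every $U_x$ with $|x|\le t_0$ has more than $\sigma2^k$ cells.}
Here $|A|>\sigma$. In what follows, $y$ ranges over $\cS^{t_0}$. We have $2^{-\ell(U_y)}<|U_y|/\sigma\le2^{-g_0}$, so each $U_y$ lies in one cylinder of length $g_0$.

Both $[0]$ and $[1]$ contain some $U_y$. Indeed, if all $U_y$ lay in $[i]$, the sets $U_x\cap[i]$ would form a family on $\{x:|x|<t_0\}$ with the same sets $U_y$. Then (\ref{eq:tree}) would give $h(A\cap[i])\le h(A)$, and so $b(A\cap[i])<0$. Call one half of $\Omega$ \emph{heavy}, choosing it so that its intersection with $A$ has measure at least $|A|/2$. In the other half, choose a cylinder $[v]$ of length $g_0$ that contains some $U_y$.

We keep the code inside $[v]$ and rebuild the rest in three steps.
\begin{enumerate}[(1)]
\item If $U_y\subseteq[v]$, put $V_y=U_y$. Otherwise, let $V_y$ consist of $\lfloor|U_y|2^{k-d}\rfloor$ blocks in the cylinder of length $g_0$ that contains $U_y$. These sets can be chosen disjoint, since the $U_y$ are disjoint.
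\item Divide the cylinders of length $k$ in $[v]\setminus A$ into groups of $2^d$, leaving fewer than $2^d$ unused. For each group, remove a different block in the heavy half from the set $V_y$ that owns it, and give that $V_y$ the group instead. There are enough blocks: by (\ref{eq:lucky}), those assigned in the heavy half have total measure at least $\sigma/2-C\sqrt\rho-C2^{-k}\ge\sigma/4\ge|[v]|$.
\item Let $B=V_\lambda$ be the union of $[v]$ and the blocks that are still assigned. For $0<|x|<t_0$, put $V_x=(U_x\cap[v])\cup\bigcup_{y\succeq x}V_y$.
\end{enumerate}

The sets $V_{xs}$ are disjoint non-empty subsets of $V_x$, and $B$ is a union of blocks. We check that $V_x$ is admissible for $x\ne\lambda$.
\begin{itemize}
\item If $U_x\subseteq[v]$, then $V_x=U_x$.
\item If $U_x$ misses $[v]$ or has level $0$, then $V_x$ is a $k$-set.
\item Otherwise, $U_x$ meets $[v]$ and has a level $j$ with $1\le j<g_0$. It misses the heavy half, so step (2) changes no $V_y$ with $y\succeq x$. Hence $V_x$ is a $(j+k)$-set in $[w(U_x)]$.
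\end{itemize}

Step (2) preserves each $|V_y|$. By (\ref{eq:lucky}), the set $A\setminus\bigcup_yU_y$ has measure at most $C\sqrt\rho$. Hence $|V_x|$ differs from $\mu(x)|A|$ by at most $C(\sqrt\rho+2^{-k})$ whenever $|x|\le t_0$. Summing (\ref{eq:step}) over $|x|<t_0$ gives
\[
E(B)\le\sum_yE(V_y)+Ck^32^{-k/2}.
\]
If $U_y\subseteq[v]$, then $E(V_y)\le|U_y|(C\rho-\bar b)$ and $|U_y|\ge c$. There is at least one such $y$. The other terms are at most $Ck^32^{-k}$ by Lemma \ref{lem:arith}. So $E(B)\le-c\bar b+Ck^32^{-k/2}$. Since $2^{-g_0}\le|B|\le1$, the assertion follows.
\end{proof}

\begin{lemma}\label{lem:mix}
If $(\eta,\Lambda)$ is a hitting pair with $\eta\ge2^{-k/2}$, then $\bar b\le C(\eta+k^5\Lambda2^{-k/2})$.
\end{lemma}

\begin{proof}
Take $B$ from Lemma \ref{lem:coarse}, and put $\gamma=\bar b-b(B)-2\eta$. Then $c\bar b\le\gamma+2\eta+Ck^42^{-k/2}$. So it suffices to prove $\gamma\le Ck^5\Lambda2^{-k/2}$, and we may assume $\gamma>0$.

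Let $I$ be a dense interval of level $0$ with $b(I)=\bar b$. Choose a constant $r_1$ with $p^{r_1}\le1/4$, and choose $r_2$ with $p|B|/2<p^{r_2}\le|B|/2$. Put $\nu_x=p^{r_1}\mu(x)|I|$. By the hitting property, there is a $T\ge1$ such that the words $x\in\cS^T$ with
\begin{equation}\label{eq:phase}
\log\bigl(p^{r_2}\nu_x/|B|\bigr)\in[\eta,2\eta]+\Z
\end{equation}
have total probability at least $T/\Lambda$.

Run the arithmetic subdivision $(V_x)$ of $I$ for $T$ steps. Its non-empty sets are intervals of measure at least $|I|(\pmin/2)^T$, so their levels are at most $CT$. By (\ref{eq:cells}) and (\ref{eq:step}),
\begin{equation}\label{eq:run}
\sum_{|x|\le T}\epsilon(V_x)\le CkT2^{-k},\qquad0=E(I)\le\sum_{x\in\cS^T}E(V_x)+Ck^2T2^{-k}.
\end{equation}

Let $x\in\cS^T$. If $V_x\ne\emptyset$, a largest cylinder in the interval $V_x$ is a union of its cells and has measure at least $|V_x|/4$. Let $Z_x$ consist of the first $\lfloor p^{r_1}n(V_x)\rfloor$ of these cells. If $V_x=\emptyset$, put $Z_x=\emptyset$. Then $|Z_x|\le\nu_x$. Each arithmetic step discards at most $m$ cells, so (\ref{eq:run}) gives $\sum_{x\in\cS^T}(\nu_x-|Z_x|)\le CkT2^{-k}$.

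Call $x$ \emph{good} if it satisfies (\ref{eq:phase}) and $|Z_x|\ge2^{-\eta}\nu_x$, and let $P$ be the total probability of the good words. If the second condition fails, then $\nu_x-|Z_x|\ge c\eta\mu(x)$. As $\eta\ge2^{-k/2}$, we obtain
\begin{equation}\label{eq:good}
T/\Lambda\le P+CkT2^{-k/2}.
\end{equation}

Let $x$ be good, and put $u=w(Z_x)$ and $j=|u|$. Since $Z_x$ is an initial segment of a cylinder, it contains $[u0]$. So $2^{-j-1}\le|Z_x|\le2^{-j}$. By goodness, there is an integer $e$ with
\[
2^{-e}|B|\le p^{r_2}|Z_x|\le2^{2\eta}\,2^{-e}|B|.
\]
The choice of $r_2$ and $\eta\le1/2$ give $p2^{-j-3}\le2^{-e}\le2^{-j-1}$. Thus $1\le e-j\le d$. The set $W=u0^{e-j}B$ lies in $[u0]$ and is an $(e+k-d)$-set, so it is a union of cells of $Z_x$. It has $|W|=2^{-e}|B|$ and $b(W)=b(B)$. Therefore
\[
E(V_x)\overset{\mathrm{(A)}}{\le}E(Z_x)+Ck^4\epsilon(V_x)
\overset{\mathrm{(B)}}{\le}-\gamma p^{r_2}|Z_x|+Ck^4\epsilon(V_x)
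\overset{\mathrm{(C)}}{\le}-c\gamma|B|\mu(x)+Ck^4\epsilon(V_x),
\]
where (A) is Lemma \ref{lem:plant} (ii) with $r=r_1$, (B) is Lemma \ref{lem:plant} (i) for $W\subseteq Z_x$ with $r=r_2$, and (C) uses $|Z_x|\ge c\mu(x)$.

For the other words we use Lemma \ref{lem:arith}. Then (\ref{eq:run}) gives $\gamma|B|P\le Ck^5T2^{-k}$, and so $\gamma P\le Ck^5T2^{-k/2}$. Multiplying (\ref{eq:good}) by $\gamma$ and using $\gamma\le Ck$, we get $\gamma T/\Lambda\le Ck^5T2^{-k/2}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $X=X^A(k)$. The entropy of $\mu$ on $\partial X$ is $H\mu(X)$, and it is at most $\log\#\partial X$. Hence $\mu(X)\le Ck$ by (\ref{eq:lam}). Lemma \ref{lem:arith} gives $b(A)\le\bar b+Ck^3/n(A)$ and $\rho\le Ck^32^{-k}$. By (\ref{eq:div}),
\[
\beta(A)\le b(A)+\rho\,\mu(X)\le\bar b+Ck^42^{-k/2}.
\]
Lemma \ref{lem:mix} completes the proof.
\end{proof}

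\subsection{Proof of Lemma \ref{lem:count}}\label{ap:count}

We first count the unbalanced words in $X^A(g)$. Let $Z$ be the set of those with no unbalanced proper prefix, and note that $\lambda\notin Z$. If $Z\ne\emptyset$, apply (\ref{eq:div}) to the tree of proper prefixes of words in $Z$. This gives
\[
c\kappa^2\sum_{z\in Z}Q(z)\le\sum_{z\in Z}\bigl(\sqrt{\mu(z)}-\sqrt{Q(z)}\bigr)^2\le\beta(A).
\]
Since $|U_z|\le Q(z)$, inequality (\ref{eq:lam}) shows that $X^A(g)$ has at most $C2^{k+g}\beta(A)\kappa^{-2}$ unbalanced words.

Next, fix $1\le i\le g$ and $q\ge1$. Consider the balanced words $x\in X^A_v$ whose sets have level $j=g-i$. These sets all lie in the cylinder of length $j$ that contains $[v]$. We divide the words into two classes.
\begin{itemize}
\item Words with $n(U_x)>q$. Each has $\mu(x)\ge\theta:=q2^{-j-k}/(2|A|)$. The prefix-minimal words $z$ of this class have disjoint sets $U_z$, so their total probability is at most $2^{1-j}/|A|$. For each such $z$, let $X'$ be the tree of words $x'$ with $\mu(zx')\ge\theta$. Every $y\in\partial X'$ has $\mu(zy)\ge\pmin\theta$, so $\#X'\le\#\partial X'\le\mu(z)/(\pmin\theta)$. Hence this class has at most $C2^k/q$ words.
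\item Words with $n(U_x)\le q$. Each $U_x$ contains one of the $2^{k-i}$ cylinders of length $j+k$ in $[v]$. The sets containing a given cylinder are strictly nested, so there are at most $q$ of them. Hence this class has at most $q2^{k-i}$ words.
\end{itemize}

For $i\le J$, take $q=2^J$. The first class has at most $C2^{k-J}$ words, and the words of the second class are critical. For $i>J$, take $q=2^{i/2}$. The two classes together have at most $C2^{k-i/2}$ words. Summing over $i$ proves the lemma.\qed

\subsection{List of Notation}

\begin{center}
\begin{tabular}{lp{0.68\textwidth}}
$m,\ p,\ \pmin,\ H$ & alphabet size, largest and smallest probability, and entropy\\
$L_k,\ \rho$ & optimal average codeword length, and $L_k-H$\\
$N_k(\mu)$ & least number of tables in a $k$-bit delay optimal code-tuple\\
$w(U),\ \ell(U)$ & longest common prefix of $U$, and its length\\
$n(U),\ \epsilon(U)$ & number of cells of $U$, and the measure of one cell\\
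$h(U),\ b(U)$ & relative cost and excess (Lemma \ref{lem:opt})\\
$U_x^A,\ Q(x),\ D_x$ & set of the word $x$, its share of $A$, and the divergence of its split\\
$X^A(g),\ X^A_v$ & words of level below $g$, and those crossing $[v]$\\
$\beta(A)$ & total divergence below level $k$ (Lemma \ref{lem:bias})\\
$\bar b,\ E(V)$ & largest excess of a dense interval, and $|V|(b(V)-\bar b)$
\end{tabular}
\end{center}

\end{document}
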